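# A SHORT PROOF OF UNIFORM CONVERGENCE FOR LIPSCHITZ KERNEL ESTIMATORS BUILT FROM A NESTED PARTICLE FILTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Míguez, Crisan and Mariño stated almost sure uniform convergence rates for kernel estimates of the parameter posteriors that a nested particle filter computes in a stochastic Lorenz 96 model. We give a short proof whose only probabilistic tools are Hoeffding's inequality and the Borel–Cantelli lemma. At a fixed time, with $N$ parameter particles and suitable bandwidths, it yields the rates $N^{-1/6}$ and $N^{-1/8}$ for the one- and two-dimensional marginals, for any number of state particles. The original rates were $N^{-(1-\epsilon)/6}$ and $N^{-(1-\epsilon)/10}$. We assume a polynomial forecast model, a state prior with all moments finite, Lipschitz smoothing kernels and a compactly supported parameter prior that is Lipschitz on the whole space. The original statement does not spell out our conditions on the bandwidths, kernels and priors, and we show by examples that it fails if any of them is simply omitted.

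***Index Terms*—** Nested particle filter, parameter estimation, kernel density estimation, concentration inequalities.

## 1. INTRODUCTION

Dynamical models in geophysics often contain unknown constants that must be learnt while the data arrive. The nested particle filter does this recursively. It keeps $N$ parameter values, attaches a filter with $M$ state particles to each, and slightly perturbs ("jitters") the parameters at every step. Míguez, Crisan and Mariño [1, Theorem 1] stated that, for a stochastic Lorenz 96 model, smoothing its output gives uniformly convergent estimates of the marginal posterior densities.

Their argument, which is sketched in [1], has three layers. Induction over time shows that the optimal filters are Lipschitz in the parameter. This gives access to the $L_p$ theory of the nested filter [2], whose error bound has order $N^{-1/2}+M^{-1/2}$. A uniform convergence theorem for particle-kernel estimators [3] is then applied. Later analyses of nested schemes [4, 5] also build on [2]. The perturbation theory of [6] gives time-uniform bounds for particle filters in the Kolmogorov distance, under conditions that ensure stability. We know of no other proof of the theorem in [1].

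The proof given here needs none of the three layers. Once its normalisation is undone, the algorithm up to time $t$ is a chain of $2t+1$ averages of $N$ bounded, conditionally independent terms, each centred at the previous average. Hoeffding's inequality controls every link. The inner filters enter through one exact identity, so their accuracy is never estimated, and the optimal filters never appear. The bias due to jittering is bounded once, using the Lipschitz continuity of a single scalar function.

The individual devices are known. Treating the parameter as a slowly moving state is the idea of self-organising models [7], and likelihoods along a parameter path are used in [4, 8]. The martingale structure of unnormalised particle measures is due to Del Moral [9]. It explains why SMC$^2$ converges for fixed $M$ [10], and it underlies island particle models [11]. Conditional use of Hoeffding's inequality is standard in particle filtering (see, e.g., [12]), as are grid arguments in density estimation. Our contribution is to combine them into a direct and complete proof.

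Read literally, the statement in [1] is false, so four points have to be made precise:

- The bandwidths need an upper bound as well as a lower bound.
- The parameter prior must be Lipschitz across the boundary of its support.
- The smoothing kernels need more than continuity. We take them to be Lipschitz, like the Gaussian kernel used in [1].
- The state prior needs some restriction. We assume finite moments, which the prior used in [1] has.

Sections 2 and 3 recall the model and the algorithm. Section 4 contains the theorem and its entire proof. Section 5, on which the proof does not depend, gives a counterexample for each of the four points. Section 6 concludes.

## 2. PROBLEM STATEMENT

### 2.1. Notation

We write $(q,\alpha)$ for the integral of a function $q$ with respect to a measure or probability density function (pdf) $\alpha$. The Lipschitz constant of $q$ is $\mathrm{Lip}(q)$, and $\theta_{1:t}=(\theta_1,\dots,\theta_t)$. The time $t\ge1$ and the observations $y_{1:t}$ are fixed. The letter $C$ denotes finite constants that may change between occurrences. They may depend on $t$, but not on $N$, $M$, the bandwidth or the test function $q$.

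We use Hoeffding's inequality [13, Theorem 1] in the following form. If $A$ is the average of $N$ independent random variables (r.v.'s) with values in $[0,1]$, then
$$\mathbb P\{|A-E[A]|>\delta\}\le 2e^{-2N\delta^2},\qquad \delta>0. \tag{1}$$

### 2.2. State space models

The parameter $\theta=(\mathsf f,\mathsf a)$ lies in the box
$$\mathsf S=[\mathsf f^-,\mathsf f^+]\times[\mathsf a^-,\mathsf a^+]^2\subset\mathbb R^3,$$
and its prior pdf $\mu_0$ vanishes outside $\mathsf S$. Given $\theta$, the state $\{X_s\}_{s\ge0}$ is a Markov chain in $\mathbb R^J$ with initial pdf $\tau_0$ and transition pdf $\tau_\theta(x|x')$. The observation $y_s$ enters through a likelihood $g_s(x)$.

### 2.3. Stochastic Lorenz 96 model

In the forecast model of [1], a draw from $\tau_\theta(\cdot|x')$ is obtained by starting at $x'$ and making $n_o$ steps of
$$\begin{aligned}Z_{j,n}={}&Z_{j,n-1}-\Delta Z_{j-1,n-1}(Z_{j-2,n-1}-Z_{j+1,n-1})\\&+\Delta\left[\mathsf f-Z_{j,n-1}-\ell(Z_{j,n-1},\mathsf a)\right]+\sqrt\Delta\,\sigma U_{j,n}.\end{aligned}\tag{2}$$
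Here $j$ is taken modulo $J$, $\Delta,\sigma>0$, and the $U_{j,n}$ are independent standard Gaussian r.v.'s. The likelihood is
$$g_s(x)=\exp\{-\|y_s-x\|^2/(2\sigma_y^2)\}\in(0,1].$$

We let $\ell$ be any polynomial in $(Z,\mathsf a)$, and $\tau_0$ any pdf with finite moments of all orders. In [1], $\ell(Z,\mathsf a)=Z(\mathsf a_1+\mathsf a_2Z)$ and $\tau_0$ is uniform on $[0,1]^J$.

### 2.4. Problem statement

Allow a different parameter value at each step, and define on $\mathsf S^t$
$$L(\theta_{1:t})=E\Big[\prod_{s=1}^t g_s(X_s)\Big]\in(0,1],\qquad X_0\sim\tau_0,\quad X_s\sim\tau_{\theta_s}(\cdot|X_{s-1}).$$
By Bayes' rule, the posterior pdf of the static parameter is
$$\mu_t(\theta)=z^{-1}\mu_0(\theta)L(\theta,\dots,\theta) \tag{3}$$
on $\mathsf S$ and zero elsewhere, where $z>0$ is the normalising constant. The goal is to estimate its marginals $\mu_{t,\mathsf F}(\mathsf f)$ and $\mu_{t,\mathsf A}(\mathsf a)$.

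## 3. NESTED PARTICLE FILTERING SCHEME

### 3.1. Standard particle filter

**Algorithm 1** *The inputs at time $s$ are a parameter $\theta$ and a tuple of states $\chi=(x^{(1)},\dots,x^{(M)})$.*

- *Draw $\bar x^{(j)}\sim\tau_\theta(\cdot|x^{(j)})$ independently, and set $\lambda=\frac1M\sum_j g_s(\bar x^{(j)})$.*
- *Form a tuple $\bar\chi$ from $M$ independent draws, each of which selects $\bar x^{(j)}$ with probability $g_s(\bar x^{(j)})/(M\lambda)$.*

*The outputs are $\lambda$ and $\bar\chi$.*

### 3.2. Nested algorithm

Let $\kappa_N(\theta|\theta')$ be a conditional pdf on $\mathsf S$ such that
$$\sup_{\theta'\in\mathsf S}\int\|\theta-\theta'\|\,\kappa_N(\theta|\theta')\,d\theta\le\frac{c_\kappa}{\sqrt N}, \tag{4}$$
with $c_\kappa$ independent of $N$. This is the case $p=1$ of the moment condition that [1, Theorem 1] imposes for all $p\ge1$.

**Algorithm 2** ([1, 2]) *For $i=1,\dots,N$, draw $\theta_0^{(i)}\sim\mu_0$ and a tuple $\chi_0^i$ of $M$ samples from $\tau_0$, all independently. At each time $s\ge1$, perform two stages.*

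- *(a) Independently for each $i$, draw $\bar\theta_s^{(i)}\sim\kappa_N(\cdot|\theta_{s-1}^{(i)})$ and apply Algorithm 1 to $(\bar\theta_s^{(i)},\chi_{s-1}^i)$. Call the outputs $\lambda_s^{(i)}$ and $\bar\chi_s^i$.*
- *(b) Independently for each $i$, set $(\theta_s^{(i)},\chi_s^i)=(\bar\theta_s^{(l)},\bar\chi_s^l)$ with probability $\lambda_s^{(l)}/\sum_k\lambda_s^{(k)}$.*

*The output at time $t$ is the empirical measure $\mu_t^N$ of the points $\theta_t^{(i)}=(\mathsf f_t^{(i)},\mathsf a_t^{(i)})$.*

## 4. KERNEL DENSITY ESTIMATORS

Given pdf's $\phi$ on $\mathbb R$ and $\psi$ on $\mathbb R^2$, and deterministic bandwidths $h=h(N)$ and $\tilde h=\tilde h(N)$, the estimators are
$$\hat\mu^N_{t,\mathsf F}(\mathsf f)=\frac1{Nh}\sum_{i=1}^N\phi\Big(\frac{\mathsf f-\mathsf f_t^{(i)}}h\Big),\qquad \hat\mu^N_{t,\mathsf A}(\mathsf a)=\frac1{N\tilde h^2}\sum_{i=1}^N\psi\Big(\frac{\mathsf a-\mathsf a_t^{(i)}}{\tilde h}\Big).$$
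The runs for different $N$ are defined on one probability space, with arbitrary dependence between them.

**Theorem 1** *For the model of Section 2.3, run Algorithm 2 with any $M=M(N)\ge1$ and any $\kappa_N$ satisfying (4). Assume that $\mu_0$ is Lipschitz on $\mathbb R^3$, and that $\phi$ and $\psi$ are bounded Lipschitz pdf's with finite first moments. If $h\ge N^{-1/6}$ and $\tilde h\ge N^{-1/8}$, there are almost surely (a.s.) finite r.v.'s $U$ and $W$ such that, for all $N$,*
$$\sup_{\mathsf f\in[\mathsf f^-,\mathsf f^+]}|\hat\mu^N_{t,\mathsf F}(\mathsf f)-\mu_{t,\mathsf F}(\mathsf f)|\le Uh, \tag{5}$$
$$\sup_{\mathsf a\in[\mathsf a^-,\mathsf a^+]^2}|\hat\mu^N_{t,\mathsf A}(\mathsf a)-\mu_{t,\mathsf A}(\mathsf a)|\le W\tilde h. \tag{6}$$
*In particular, both estimators converge uniformly a.s. if $h,\tilde h\to0$. For every $\epsilon>0$, the bounds $N^{-(1-\epsilon)/6}U$ and $N^{-(1-\epsilon)/10}W$ of [1] hold whenever*
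$$N^{-1/6}\le h\le N^{-(1-\epsilon)/6},\qquad N^{-1/10}\le\tilde h\le N^{-(1-\epsilon)/10}.$$

**Proof.**

*Step 1: $L$ is Lipschitz.* Let the vector $R$ collect $X_0$ and the Gaussian variables used in (2) up to time $t$. All its moments are finite, and its law does not depend on $\theta_{1:t}$. By (2), $X_1,\dots,X_t$ are polynomials in $(\theta_{1:t},R)$. Each $g_s$ is bounded and has a bounded gradient. Hence, for some $k$, the gradient of $\prod_sg_s(X_s)$ with respect to $\theta_{1:t}$ has norm at most $C(1+\|R\|)^k$ on the compact convex set $\mathsf S^t$. Applying the mean value theorem and taking expectations, we get
$$|L(\theta_{1:t})-L(\theta'_{1:t})|\le C\sum_{s=1}^t\|\theta_s-\theta_s'\|. \tag{7}$$

Extend $\theta\mapsto L(\theta,\dots,\theta)$ to $\mathbb R^3$ by first projecting $\theta$ onto $\mathsf S$. Then (3) expresses $\mu_t$ as a product of bounded Lipschitz functions on $\mathbb R^3$. So $\mu_t$ is Lipschitz and, because its support is bounded, both marginals are Lipschitz too.

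*Step 2: the effect of jittering.* Let $\Theta_0\sim\mu_0$ and $\Theta_s\sim\kappa_N(\cdot|\Theta_{s-1})$ form a Markov chain. For a Lipschitz function $q:\mathsf S\to[0,1]$, put
$$\gamma(q)=E[q(\Theta_t)L(\Theta_1,\dots,\Theta_t)].$$
By (3), $z\,(q,\mu_t)=E[q(\Theta_0)L(\Theta_0,\dots,\Theta_0)]$. By (4), $E\|\Theta_s-\Theta_0\|\le sc_\kappa/\sqrt N$. Since $q$ and $L$ take values in $[0,1]$, subtracting and using (7) gives
$$|\gamma(q)-z\,(q,\mu_t)|\le C\,\frac{1+\mathrm{Lip}(q)}{\sqrt N}. \tag{8}$$

*Step 3: the sampling error.* Let $\Lambda_0=1$ and $\Lambda_s=\Lambda_{s-1}\frac1N\sum_i\lambda_s^{(i)}\in(0,1]$. We show that, for all $\delta>0$,
$$\mathbb P\big\{|\Lambda_t\,(q,\mu_t^N)-\gamma(q)|>(2t+1)\delta\big\}\le2(2t+1)e^{-2N\delta^2}. \tag{9}$$

Define $[0,1]$-valued functions by $v_t(\theta,x)=q(\theta)$ and
$$v_{s-1}(\theta',x')=\iint g_s(x)\,v_s(\theta,x)\,\tau_\theta(x|x')\,\kappa_N(\theta|\theta')\,dx\,d\theta. \tag{10}$$
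Unrolling (10) shows that $\iint v_0(\theta,x)\mu_0(\theta)\tau_0(x)\,dx\,d\theta=\gamma(q)$. For a tuple $\chi$, let $v_s(\theta,\chi)$ be the average of $v_s(\theta,x)$ over its $M$ entries. Set
$$A_s=\frac1N\sum_{i=1}^N\Lambda_s\,v_s(\theta_s^{(i)},\chi_s^i),\qquad B_s=\frac1N\sum_{i=1}^N\Lambda_{s-1}\lambda_s^{(i)}\,v_s(\bar\theta_s^{(i)},\bar\chi_s^i),$$
and consider the sequence
$$\gamma(q),\ A_0,\ B_1,\ A_1,\ \dots,\ B_t,\ A_t=\Lambda_t\,(q,\mu_t^N).$$

The initialisation produces $A_0$, stage (a) produces $B_s$, and stage (b) produces $A_s$. The factor $\Lambda_{s-1}$ is known before stage (a), and $\Lambda_s$ is known before stage (b). Therefore, given all earlier stages, each of these $2t+1$ quantities is an average of $N$ independent terms in $[0,1]$. Moreover, its conditional mean is its predecessor in the sequence:

- Each term of $A_0$ has mean $\gamma(q)$.
- For $B_s$, first average over the resampling in the $i$-th run of Algorithm 1, whose propagated states we denote by $\bar x^{(i,j)}$. The weight $\lambda_s^{(i)}$ cancels against the denominator of the resampling probabilities, so $\lambda_s^{(i)}v_s(\bar\theta_s^{(i)},\bar\chi_s^i)$ averages to
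$$\frac1M\sum_{j=1}^Mg_s(\bar x^{(i,j)})\,v_s(\bar\theta_s^{(i)},\bar x^{(i,j)}).$$
By (10), averaging next over the $\bar x^{(i,j)}$ and $\bar\theta_s^{(i)}$ gives $v_{s-1}(\theta_{s-1}^{(i)},\chi_{s-1}^i)$. Thus $B_s$ has conditional mean $A_{s-1}$.
- Each term of $A_s$, $s\ge1$, has conditional mean
$$\Lambda_s\,\frac{\sum_l\lambda_s^{(l)}v_s(\bar\theta_s^{(l)},\bar\chi_s^l)}{\sum_l\lambda_s^{(l)}}=B_s.$$

Applying (1) conditionally to each of the $2t+1$ increments, and then the union bound, proves (9).

*Step 4: smoothing.* We treat both marginals at once. Let $m$ be the marginal, $\hat m$ its estimator, $K$ the kernel and $h$ the bandwidth. Let $\pi$ be the corresponding coordinate projection, and $D=\pi(\mathsf S)\subset\mathbb R^d$ with $d\in\{1,2\}$. The bandwidth condition reads $h\ge N^{-1/(2d+4)}$, so $\delta=h^{d+1}$ satisfies
$$\delta\ge N^{-3/8}\quad\text{and}\quad\delta\ge\frac1{h\sqrt N}. \tag{11}$$
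The functions
$$q_u(\theta)=\frac1{\|K\|_\infty}K\Big(\frac{u-\pi(\theta)}h\Big),\qquad u\in D,$$
take values in $[0,1]$ and are $(C/h)$-Lipschitz in both $u$ and $\theta$.

Choose a grid of at most $CN$ points of $D$ that comes within $N^{-1/2}$ of every point of $D$. Apply (9) to $q=1$ and to $q_u$ for each grid point $u$. The total failure probability is at most $CNe^{-2N^{1/4}}$, which is summable in $N$. By the Borel–Cantelli lemma, (8) and (11), a.s. for all large $N$ all these functions satisfy
$$|\Lambda_t\,(q,\mu_t^N)-z\,(q,\mu_t)|\le C\delta.$$
The case $q=1$ says that $|\Lambda_t-z|\le C\delta$. We may therefore replace $\Lambda_t$ by $z$ and divide by $z$, which gives $|(q_u,\mu_t^N)-(q_u,\mu_t)|\le C\delta$ on the grid.

Moving $u$ to a nearest grid point changes $q_u$ by at most $C/(h\sqrt N)\le C\delta$, so the same bound holds for all $u\in D$. Multiplying it by $\|K\|_\infty h^{-d}$ yields
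$$\sup_{u\in D}\Big|\hat m(u)-\int K(w)\,m(u-hw)\,dw\Big|\le Ch. \tag{12}$$
By Step 1, the integral in (12) differs from $m(u)$ by at most $h\,\mathrm{Lip}(m)\int\|w\|K(w)\,dw$.

Thus $h^{-1}\sup_D|\hat m-m|$ is a.s. at most $C$ for all large $N$, and it is finite for every $N$. Its supremum over $N$ is the required r.v. $U$ or $W$. ■

**Remark 1** Suppose that $\mu_0$ is Lipschitz only on $\mathsf S$, like the uniform prior in the experiments of [1]. Then (12) is unaffected, while $m$ is Lipschitz on $D$ and zero outside it. The last lines of the proof give, a.s.,
$$\sup_{u\in D}|\hat m(u)-b(u)m(u)|=O(h),\qquad b(u)=\int_{\{w:\,u-hw\in D\}}K(w)\,dw. \tag{13}$$
Markov's inequality gives $1-b(u)\le Ch/\mathrm{dist}(u,\partial D)$. Hence (5) and (6) still hold on every compact subset of the interior of $D$.

**Remark 2** The form of (2) and the moments of $\tau_0$ were used only to obtain (7). The sketch in [1] starts instead from Lipschitz continuity of $\tau_\theta$. If $\tau_\theta(x|x')$ is Lipschitz in $\theta$ uniformly in $x$ and $x'$, then replacing $\theta_s$ by $\theta_s'$ changes $L$ by at most $C\|\theta_s-\theta_s'\|\int g_s(x)\,dx$. So (7) and Theorem 1 also hold for every such transition pdf, with any $\tau_0$.

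## 5. COUNTEREXAMPLES

Each example drops one of the four conditions listed in Section 1 and keeps the others. In each, $\kappa_N$ can be taken to move the parameter by at most $N^{-1/2}$, so the jittering condition of [1] holds for every $p$. We do not claim that our conditions are the weakest possible.

### 5.1. Bandwidths with no upper bound

Take $h=1$ and $\phi$ Gaussian. Then $\hat\mu^N_{t,\mathsf F}(\mathsf f^-)$ is bounded below by a positive constant. However, $\mu_{t,\mathsf F}(\mathsf f^-)=0$, since this marginal is continuous on $\mathbb R$ and vanishes to the left of $\mathsf f^-$.

### 5.2. A prior that is Lipschitz only on its support

Take $\mu_0$ uniform on $\mathsf S$, $\phi$ standard Gaussian and $h=N^{-1/6}$. By (13), $\hat\mu^N_{t,\mathsf F}(\mathsf f^-)\to\frac12\mu_{t,\mathsf F}(\mathsf f^-)$ a.s. This is the wrong limit, because $L>0$ implies $\mu_{t,\mathsf F}(\mathsf f^-)>0$.

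### 5.3. A kernel that is only continuous

The kernels in [1] are only required to be bounded continuous pdf's with finite second moments. Let $[\mathsf f^-,\mathsf f^+]=[2,30]$, and consider $N=n^6$ and $h=1/n$. Let $\kappa_N(\cdot|\theta')$ be uniform on
$$\{\theta\in\mathsf S:\ \|\theta-\theta'\|\le n^{-3},\ \mathrm{dist}(\mathsf f,n^{-3}\mathbb Z)\le n^{-8}\},$$
which has positive volume. The sets
$$G_n=\{w:\ 14n\le|w|\le28n,\ \mathrm{dist}(w,n^{-2}\mathbb Z)\le n^{-7}\}$$
have measure $O(n^{-4})$. Their union $G$ is closed, and $\int_G(1+w^2)\,dw<\infty$. Choose an open set containing $G$ on which this integral is still finite, and a continuous $[0,1]$-valued function that equals 1 on $G$ and 0 outside that open set. Normalising gives a bounded continuous pdf $\phi$, with finite second moment, equal to a constant $c>0$ on $G$.

Every particle satisfies $n(u-\mathsf f_t^{(i)})\in G_n$ for at least one $u\in\{2,30\}$. Hence
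$$\hat\mu^N_{t,\mathsf F}(2)+\hat\mu^N_{t,\mathsf F}(30)\ge cn\to\infty,$$
although $\mu_{t,\mathsf F}$ is bounded.

### 5.4. An unrestricted state prior

Take $t=n_o=\Delta=1$, $y_1=0$, $\mathsf S=[-1,1]^3$, $\mu_0(0)>0$ and the ansatz $\ell$ of [1]. Then $z\,\mu_{1,\mathsf A}(\mathsf a)=\int H(\mathsf a,x)\tau_0(x)\,dx$, where
$$H(\mathsf a,x)=\int\mu_0(\mathsf f,\mathsf a)\,E[g_1(X_1)\mid X_0=x,\ \theta=(\mathsf f,\mathsf a)]\,d\mathsf f$$
is bounded and continuous.

For integers $r\ge1$, let $x^r=(r,\dots,r)$ and $\mathsf a^r=(0,1/r)$. Started at $x^r$, the state $X_1$ has coordinates $\mathsf f-\mathsf a_1r-\mathsf a_2r^2+\sigma U_{j,1}$. So $H(0,x^r)$ is a positive constant, while $H(\mathsf a^r,x^r)\to0$. The linear functionals
$$\tau\mapsto r^{1/7}\int[H(0,x)-H(\mathsf a^r,x)]\,\tau(x)\,dx$$
on $L^1(\mathbb R^J)$ therefore have unbounded norms. By the uniform boundedness principle, their values are unbounded at some $\tau$. Normalising its positive or negative part gives a pdf $\tau_0$ for which $\mu_{1,\mathsf A}$ is not Hölder continuous of order $1/7$.

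Now take $\psi$ Gaussian and $\tilde h=N^{-1/10}$, so that the estimator is $C\tilde h^{-3}$-Lipschitz. If the bound of [1] held with $\epsilon=1/2$ along even one realisation, we would have
$$|\mu_{1,\mathsf A}(\mathsf a)-\mu_{1,\mathsf A}(\mathsf a')|\le C\big(\tilde h^{1/2}+\tilde h^{-3}\|\mathsf a-\mathsf a'\|\big)\quad\text{for all }N.$$
Choosing $N$ so that $\tilde h$ is comparable to $\|\mathsf a-\mathsf a'\|^{2/7}$ would give Hölder continuity of order $1/7$, a contradiction.

## 6. CONCLUSIONS

With its hypotheses made precise, the convergence theorem of [1] follows from one Lipschitz estimate, $2t+1$ applications of Hoeffding's inequality and a grid argument. The same proof removes the $\epsilon$ from the rates, improves the two-dimensional exponent from $1/10$ to $1/8$, uses only the first moment of the jitter and allows any $M\ge1$. As in [1], the time $t$ is fixed, and no uniformity over time is claimed.
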